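# An Exact Convex Reformulation and a Single-loop Proximal Algorithm for a Class of Generalized Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the largest of finitely many ratios of continuous functions over a compact convex set, with nonnegative convex numerators and positive concave denominators. For one ratio, the Charnes–Cooper transformation gives an equivalent convex program. For several ratios, the standard approach solves a sequence of parametric subproblems. We prove that one explicit convex problem, containing no level parameter, is enough. Each of its solutions yields a global minimizer through a Perron vector, and approximate solutions obey a linear error bound.

When the feasible set is compact and the denominators are positive (definite) on it, a generalized linear fractional program reduces in this way to one linear program, and a strictly feasible generalized eigenvalue minimization problem reduces to one semidefinite program. Both have polynomial size. A best discrete rational Chebyshev approximation, when one exists, is obtained from two linear programs and a Perron vector.

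For data that are smooth apart from a common Lipschitz convex term in the numerators, we also derive a single-loop proximal algorithm with constant step size. The recovered points converge to a global minimizer without a Kurdyka–Łojasiewicz assumption, and averaging gives the rate $O(1/k)$.

**Keywords:** generalized fractional programming, hidden convexity, Perron vector, single-loop, convergence analysis

## 1 Introduction

This paper concerns the generalized fractional program

$$
\min_{x\in\mathcal S}\ F(x):=\max_{1\le i\le m}\frac{g(x)+h_i(x)}{f_i(K_ix)}, \tag{1}
$$

where $\mathcal S\subseteq\mathbb R^n$ is compact and convex, $g$ and $h_i$ are convex, $f_i$ is concave, and $K_i$ is linear. The numerators are nonnegative and the denominators are positive on $\mathcal S$. The function $F$ is quasiconvex but in general not convex. Model (1) and its conic version, given in Section 2, cover the following problems.

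- **(a) Portfolio selection under scenario uncertainty.** Given covariance matrices $V_i$ and mean returns $\mu_i$, the worst-case version of the model in [19] minimizes $\max_i x^\top V_ix/\mu_i^\top x$ over a polytope on which every $\mu_i^\top x$ is positive.
- **(b) Generalized linear fractional programs.** Here all numerators and denominators are affine and $\mathcal S$ is a polytope. This class goes back to von Neumann's growth model [23].
- **(c) Generalized eigenvalue minimization.** One minimizes $\theta$ subject to $\mathcal A(x)\preceq\theta\mathcal B(x)$ and a linear matrix inequality in $x$. This is a basic problem of control theory [9].
- **(d) Discrete rational Chebyshev approximation.** One minimizes the largest error of a rational function of given type at finitely many nodes.

For $m=1$, the transformation of Charnes and Cooper [10], extended to nonlinear data by Schaible [20], turns (1) into a convex program. For $m\ge2$, the usual approach is parametric. One fixes a level $\theta$, minimizes $\max_i\{g(x)+h_i(x)-\theta f_i(K_ix)\}$ or a weighted variant, and updates $\theta$. Bisection, the extensions [11, 4] of Dinkelbach's method [13], and the differential correction algorithm [3] all solve such a sequence of subproblems. Dedicated interior-point methods [9, 18] move the level along a path.

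To our knowledge, no analogue of the Charnes–Cooper transformation is available for several ratios. There is an apparent obstruction: a problem of type (b) with rational data can have an irrational optimal value, while a linear program cannot.

For a single ratio, recent work removes the inner loop from Dinkelbach's method. Boţ and Csetnek [7] take one proximal gradient step per level. Boţ, Li and Tao [8] split the linear operators in both numerator and denominator, and Tao [22] proves whole-sequence convergence of their smoothing scheme for definable data and suitable schedules.

Han, Tao and Xia [15] propose a single-loop method with a relaxation step, called FPSA, for convex denominators. Under Kurdyka–Łojasiewicz (KL) and regularity assumptions, it converges to an exact lifted stationary point. Such points are defined by cross-multiplying the numerator and the denominator with each other's subgradients.

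These descent methods do not carry over directly to (1). Splitting the maximum produces a saddle problem whose gradient field can violate the Minty condition, even for $2\times2$ linear data [12]. This leads to the following question.

*Can the level parameter be eliminated from a fractional program with several ratios, so that one convex problem, and one loop with constant step size, solve it exactly?*

We show that it can, provided the solution is read off from a Perron vector. In the simplest case, let $A,B\in\mathbb R^{m\times p}$ with $B$ entrywise positive, and minimize $\max_i(A\xi)_i/(B\xi)_i$ over nonzero $\xi\ge0$. Consider the entrywise linear inequalities

$$
Z\ge0,\qquad AZB\le BZA,\qquad \operatorname{tr}(BZ)=1 \tag{2}
$$

in $Z\in\mathbb R^{p\times m}$. This system is always solvable. For **every** solution $Z$, the vector $Zr$ is a global minimizer, where $r$ is the Perron vector of $BZ$. The reason is the identity

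$$
(A-\theta B)ZB-BZ(A-\theta B)=AZB-BZA, \tag{3}
$$

whose right-hand side does not contain $\theta$. It shows that $ZB$ preserves all sublevel sets at once, including the unknown optimal one.

We prove this for general cones, together with an error bound. For (1), the result is a convex–concave saddle problem in $m$ weighted copies of $x$, built from the cross-multiplication that defines lifted stationarity. We solve it with the relaxation step of FPSA. For small relaxation parameters, that step coincides with the averaging step of Malitsky's golden ratio algorithm [17].

Two special cases of (2) are classical. For $m=1$ it is the optimality system of the Charnes–Cooper program. When $B$ is the all-ones matrix, it is von Neumann's symmetrization of a matrix game [14]. Our convergence proof adapts the golden ratio analyses of [17, 1, 21] and uses a dilated distance of the type in [16]. The semidefinite certificates in Section 5 are the complete positivity certificates of [6].

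Our denominators are concave, so (1) meets the model of [15] only for affine denominators. The reformulation is also larger than the original problem, and we do not claim that it is faster than bisection at a prescribed accuracy.

Section 2 collects preliminaries and assumptions. Section 3 establishes the reformulation and its error bound. Section 4 presents the algorithm and proves its global convergence. Section 5 treats problems (b)–(d), and Section 6 concludes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\Delta$ for the unit simplex of $\mathbb R^m$, and $\rho(Q)$ for the spectral radius of $Q$. A cone is *proper* if it is closed, convex and pointed and has nonempty interior. Throughout, $C\subseteq\mathbb R^m$ is a proper cone, $C^*$ is its dual cone, and $v\preceq v'$ means $v'-v\in C$.

We use the Perron–Frobenius theorem for cones [5, Chapter 1, Theorem 3.2]: *a linear map that leaves a proper cone invariant has an eigenvector in that cone whose eigenvalue is the spectral radius.* It applies to any nonzero closed pointed convex invariant cone after restricting the map to the span of that cone.

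**Definition 1.** A linear map $Q:\mathbb R^m\to\mathbb R^m$ is *regular* if $Q\ne0$ and $Q(C)\subseteq\operatorname{int}C\cup\{0\}$.

For $C=\mathbb R^m_+$, a nonzero matrix is regular exactly when each column is positive or zero.

**Lemma 1.** *Let $Q$ be regular and $\rho=\rho(Q)$. Then $\rho>0$, and the $\rho$-eigenspaces of $Q$ and $Q^\top$ are spanned by vectors $r\in\operatorname{int}C$ and $\ell\in C^*$, called the Perron vectors. Moreover:*

*(i) every closed convex $Q$-invariant cone $C_0\subseteq C$ that meets $\operatorname{int}C$ contains $r$;*

*(ii) every nonzero closed convex $Q^\top$-invariant cone in $C^*$ contains $\ell$.*

*Proof.* If $Qv=0$ for some $v\in\operatorname{int}C$, then $\pm Qw\in C$ for all small $w$, which forces $Q=0$. Hence $Q$ maps $\operatorname{int}C$ into itself.

Let $C_0$ be as in (i) and take $v\in C_0\cap\operatorname{int}C$. There is $a>0$ with $Qv\succeq av$, so $Q^kv\succeq a^kv$ for all $k$. The restriction of $Q$ to the span of $C_0$ therefore has positive spectral radius. Thus $C_0$ contains an eigenvector with positive eigenvalue, and regularity places it in $\operatorname{int}C$. The choice $C_0=C$ gives $\rho>0$ and $r$. The Perron–Frobenius theorem for $Q^\top$ gives $\ell$.

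Pairing with $\ell$ shows that every eigenvector of $Q$ in $\operatorname{int}C$ has eigenvalue $\rho$. Pairing with $r$ shows the same for every eigenvector of $Q^\top$ in $C^*$. If the $\rho$-eigenspace of $Q$ had dimension at least two, it would contain a nonzero boundary point of $C$, contrary to regularity. Both eigenspaces are therefore one-dimensional. This proves (i). It also proves (ii), since a cone as in (ii) contains an eigenvector of $Q^\top$. ∎

For (1), put $N_i=g+h_i$ and $D_i=f_i\circ K_i$. Let $N(x),D(x)\in\mathbb R^m$ be the vectors with these entries.

**Assumption 1.** The set $\mathcal S$ is nonempty, convex and compact. On $\mathcal S$, each $N_i$ is convex and continuous, each $D_i$ is concave and continuous, $0\le N_i\le\bar n$, and $0<\underline d\le D_i\le\bar d$.

The next assumption is needed only for the algorithm. Example (a) satisfies both.

**Assumption 2.** The function $g$ is convex and Lipschitz continuous on $\mathcal S$. Each $h_i$ is convex. The functions $h_i$ and $D_i$ are differentiable near $\mathcal S$, and their gradients are Lipschitz continuous on $\mathcal S$ with constants $L_h$ and $L_D$.

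We now describe the conic problem. Let $X\subseteq\mathbb R^p$ be a nonzero closed convex cone, and let $A,B:\mathbb R^p\to\mathbb R^m$ be linear. With $X_+=\{\xi\in X:B\xi\in\operatorname{int}C\}$, consider

$$
\theta^*=\min_{\xi\in X_+}\Phi(\xi),\qquad \Phi(\xi):=\min\{\theta\in\mathbb R: A\xi\preceq\theta B\xi\}. \tag{4}
$$

For $C=\mathbb R^m_+$, we have $\Phi(\xi)=\max_i(A\xi)_i/(B\xi)_i$.

**Assumption 3.** We have $B(X)\subseteq C$, and the minimum in (4) is attained at some $\xi^*\in X_+$.

**Assumption 4.** We have $B\xi\in\operatorname{int}C$ for every $\xi\in X\setminus\{0\}$.

Assumption 4 implies Assumption 3, since $\Phi$ is continuous on $X_+$ and invariant under positive scaling. By compactness, it also provides $e\in\operatorname{int}C$, a linear functional $\tau$ that is positive on $X\setminus\{0\}$, and constants $0<\underline d\le\bar d$ such that

$$
\underline d\,\tau(\xi)e\preceq B\xi\preceq\bar d\,\tau(\xi)e\qquad(\xi\in X). \tag{5}
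$$

In both settings we write $\kappa=\bar d/\underline d$. Finally, define

$$
M=A-\theta^*B,\qquad Y=\{y\in C^*:\langle y,M\xi\rangle\ge0\ \text{ for all }\xi\in X\}.
$$

A point $\xi\in X_+$ solves (4) if and only if $M\xi\preceq0$. The nonzero elements of $Y$ are the dual solutions. Their existence is classical.

**Lemma 2.** *Under Assumption 3, $Y\ne\{0\}$.*

*Proof.* Suppose that $-M\xi\in\operatorname{int}C$ for some $\xi\in X$. Then $\xi+\xi^*\in X_+$ and $-M(\xi+\xi^*)\in\operatorname{int}C$. This gives $\Phi(\xi+\xi^*)<\theta^*$, a contradiction. Hence the convex cone $-M(X)$ does not meet $\operatorname{int}C$, and a separating vector is a nonzero element of $Y$. ∎

## 3 Proposed reformulation

### 3.1 Exact recovery

Define the closed convex cone of linear maps $Z:\mathbb R^m\to\mathbb R^p$

$$
\mathcal L=\big\{Z:\ Z(C)\subseteq X,\quad (AZB-BZA)\xi\preceq0\ \text{ for all }\xi\in X\big\}. \tag{6}
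$$

It is determined by the data alone and involves no level $\theta$.

**Theorem 1.** *Suppose Assumption 3 holds.*

*(i) For every nonzero $y\in Y$, the map $\xi^*y^\top$ belongs to $\mathcal L$. In particular, some $Z\in\mathcal L$ satisfies $\operatorname{tr}(BZ)=1$.*

*(ii) Let $Z\in\mathcal L$ be such that $BZ$ is regular, with Perron vectors $r$ and $\ell$. Then $Zr$ solves (4), $\ell\in Y$, and*

$$
\theta^*=\frac{\langle\ell,AZr\rangle}{\langle\ell,BZr\rangle}.
$$

*If also $A(X)\subseteq C$, then $\theta^*=\rho(AZ)/\rho(BZ)$.*

*(iii) Under Assumption 4, $BZ$ is regular whenever $Z\ne0$ and $Z(C)\subseteq X$. Thus (ii) applies to every nonzero $Z\in\mathcal L$.*

*Proof.* (i) The map $Z=\xi^*y^\top$ sends $C$ into $X$. By (3), for $\xi\in X$,

$$
(AZB-BZA)\xi=\langle y,B\xi\rangle M\xi^*-\langle y,M\xi\rangle B\xi^*\preceq0. \tag{7}
$$

Moreover, $\operatorname{tr}(BZ)=\langle y,B\xi^*\rangle>0$, so $Z$ can be normalized.

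(ii) For any $Z\in\mathcal L$, the map $Q=BZ$ leaves $C$ invariant, and (3) gives

$$
MZB\xi\preceq QM\xi\qquad(\xi\in X). \tag{8}
$$

Let $C_0=\{v\in C:MZv\preceq0\}$. By (8), $B\xi\in C_0$ whenever $\xi\in X$ and $M\xi\preceq0$. Taking $\xi=\xi^*$ shows that $C_0$ meets $\operatorname{int}C$. Taking $\xi=Zv$ with $v\in C_0$ shows that $C_0$ is $Q$-invariant.

Lemma 1(i) now gives $MZr\preceq0$. With $\rho=\rho(Q)$, we also have $BZr=\rho r\in\operatorname{int}C$. Hence $Zr$ solves (4).

Next, for $y\in Y$ and $\xi\in X$, inequality (8) gives $\langle Q^\top y,M\xi\rangle\ge\langle y,M(ZB\xi)\rangle\ge0$. Therefore

$$
(BZ)^\top Y\subseteq Y\qquad\text{for every }Z\in\mathcal L. \tag{9}
$$

Lemmas 1(ii) and 2 yield $\ell\in Y$. The number $\langle\ell,MZr\rangle$ is then both nonnegative and nonpositive, which proves the first formula for $\theta^*$.

Suppose that $A(X)\subseteq C$. Then $\theta^*\ge0$ and $AZ$ leaves $C$ invariant. Pair the inequality $AZr\preceq\theta^*\rho r$ with an eigenvector of $(AZ)^\top$ in $C^*$ for the eigenvalue $\rho(AZ)$. This gives $\rho(AZ)\le\theta^*\rho$.

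Since $\ell\in Y$, we also have $\langle\ell,AZv\rangle\ge\theta^*\rho\langle\ell,v\rangle$ for $v\in C$. Hence $\langle\ell,(AZ)^kr\rangle\ge(\theta^*\rho)^k\langle\ell,r\rangle$ for all $k$, and $\rho(AZ)\ge\theta^*\rho$.

(iii) For $v\in C$, either $Zv=0$ or $BZv\in\operatorname{int}C$. The second case occurs for some $v$, because $C$ spans $\mathbb R^m$. ∎

**Remark 1.** The Perron step cannot be replaced by rational operations. Take $X=C=\mathbb R^2_+$, $A=I$ and $B=\begin{pmatrix}1&1\\1&2\end{pmatrix}$. The rational matrix $Z=I/3$ solves (2), while $\theta^*=1/\rho(B)=(3-\sqrt5)/2$.

If denominators may vanish on $X\setminus\{0\}$, some nonzero elements of $\mathcal L$ may fail to give a regular map. For finitely many ratios, one more convex problem resolves this.

**Theorem 2.** *Suppose Assumption 3 holds and $C=\mathbb R^m_+$. Let $Z^1$ lie in the relative interior of $\mathcal L$, and let $J$ index the entrywise positive columns of $BZ^1$. Let $Z$ lie in the relative interior of*

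$$
\mathcal L_J=\{Z'\in\mathcal L:\text{the columns of }Z'\text{ outside }J\text{ vanish}\}.
$$

*Then $BZ$ is regular, so Theorem 1(ii) applies to $Z$.*

*Proof.* Choose $y\in Y$ with maximal support $J^*$. By Lemma 2, $J^*\ne\emptyset$. Since $Y$ is a convex cone in $\mathbb R^m_+$, every element of $Y$ is supported in $J^*$.

By Theorem 1(i), $Z^1-\varepsilon\xi^*y^\top\in\mathcal L$ for small $\varepsilon>0$. Thus $BZ^1\ge\varepsilon(B\xi^*)y^\top$ entrywise, and $J^*\subseteq J$. By (9), $(BZ^1)^\top y\in Y$. This vector is positive on $J$, so $J\subseteq J^*$.

It follows that $\xi^*y^\top\in\mathcal L_J$. The same argument in $\mathcal L_J$ gives $BZ\ge\varepsilon'(B\xi^*)y^\top$ for some $\varepsilon'>0$. The columns of $BZ$ are therefore positive on $J$ and zero elsewhere. ∎

### 3.2 Error bound

The next theorem shows that the recovery is stable when the inequality in (6) holds only approximately.

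**Theorem 3.** *Suppose Assumption 4 holds, with $e,\tau,\underline d,\bar d$ as in (5). Let $\varepsilon\ge0$, and let $Z$ satisfy $Z(C)\subseteq X$, $\tau(Ze)=1$ and*

$$
(AZB-BZA)\xi\preceq\varepsilon\,\tau(\xi)e\qquad(\xi\in X). \tag{10}
$$

*Then the right Perron vector $r$ of $BZ$ satisfies*

$$
\Phi(Zr)-\theta^*\le\frac{1+2\kappa}{\underline d^{\,2}}\,\varepsilon .
$$

*Proof.* Put $Q=BZ$, $\rho=\rho(Q)$ and $G=MZ$. Define $t\in C^*$ by $\langle t,v\rangle=\tau(Zv)$, so that $\langle t,e\rangle=1$. Normalize the Perron vectors by $\langle t,r\rangle=\langle\ell,e\rangle=1$. By (5), for $v\in C$,

$$
\underline d\langle t,v\rangle e\preceq Qv\preceq\bar d\langle t,v\rangle e,\qquad \underline d\langle t,v\rangle\le\rho\langle\ell,v\rangle\le\bar d\langle t,v\rangle. \tag{11}
$$

Taking $v=r$ and pairing the first relation with $t$, we obtain

$$
\underline d\,e\preceq\rho r\preceq\bar d\,e,\qquad \underline d\le\rho\le\bar d,\qquad \beta:=\rho^2\langle\ell,r\rangle\ge\underline d^{\,2}. \tag{12}
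$$

By (3), inequality (10) at $\xi=Zv$ reads

$$
GQv-QGv\preceq\varepsilon\langle t,v\rangle e\qquad(v\in C). \tag{13}
$$

Let $C_1=\{v\in C:\langle t,v\rangle=1\}$, and define

$$
\alpha=\Phi(Zr)-\theta^*,\qquad \mu=\frac{\langle\ell,Gr\rangle}{\rho\langle\ell,r\rangle},\qquad \omega=\inf_{v\in C_1}\frac{\langle\ell,Gv\rangle}{\rho\langle\ell,v\rangle}.
$$

The number $\omega$ is finite. Indeed, $Z(C_1)$ lies in the compact set $\{\xi\in X:\tau(\xi)=1\}$, and the denominators lie in $[\underline d,\bar d]$. We bound $\alpha-\mu$, $\mu-\omega$ and $\omega$ in turn.

First, the vector $c=\alpha\rho r-Gr=(\Phi(Zr)B-A)Zr$ lies on the boundary of $C$. Choose $y\in C^*$ with $\langle y,c\rangle=0$ and $\langle y,e\rangle=1$. At $v=r$, inequality (13) becomes $Qc-\rho c\preceq\varepsilon e$. Hence $\underline d\langle t,c\rangle\le\langle y,Qc\rangle\le\varepsilon$, and

$$
\beta(\alpha-\mu)=\rho\langle\ell,c\rangle\le\bar d\langle t,c\rangle\le\kappa\varepsilon. \tag{14}
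$$

Second, let $\lambda(v)=\langle\ell,Gv\rangle-\omega\rho\langle\ell,v\rangle$. Its infimum over $C_1$ is zero. If $v\in C$ and $\langle t,v\rangle=0$, then $Zv=0$ and so $\lambda(v)=0$. Thus $\lambda\ge0$ on $C$. Pairing (13) with $\ell$ and using (11) gives

$$
\underline d\,\lambda(e)\le\lambda(Qv)\le\rho\lambda(v)+\varepsilon\qquad(v\in C_1).
$$

Taking the infimum yields $\underline d\lambda(e)\le\varepsilon$. By (12),

$$
\beta(\mu-\omega)=\rho\lambda(r)\le\bar d\,\lambda(e)\le\kappa\varepsilon. \tag{15}
$$

Third, scale $\xi^*$ so that $\tau(\xi^*)=1$, and let $v=B\xi^*$. By (3) and (10), $Gv\preceq QM\xi^*+\varepsilon e\preceq\varepsilon e$. Hence $0\le\lambda(v)\le\varepsilon-\omega\rho\langle\ell,v\rangle$. Since $\rho\langle\ell,v\rangle\ge\underline d^{\,2}$, we get $\omega\le\varepsilon/\underline d^{\,2}$. Combining this with (12), (14) and (15) completes the proof. ∎

### 3.3 Convex reformulation of problem (1)

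We attach to each ratio $j$ a point $x_j\in\mathcal S$ and a weight $t_j$. For $z=(x_1,\dots,x_m,t)\in\mathcal Z:=\mathcal S^m\times\Delta$, define the $m\times m$ matrices

$$
\mathbf N(z)_{ij}=t_jN_i(x_j),\qquad \mathbf D(z)_{ij}=t_jD_i(x_j),
$$

and the functions

$$
\Psi(z,z')=\operatorname{tr}\big(\mathbf N(z)\mathbf D(z')-\mathbf D(z)\mathbf N(z')\big),\qquad \Gamma(z)=\max_{z'\in\mathcal Z}\Psi(z,z'). \tag{16}
$$

These depend on $z$ only through the coordinates $(t_jx_j,t_j)_{j\in[m]}$, which range over a compact convex set. Convexity and averages in $\mathcal Z$ always refer to these coordinates.

The matrix $\mathbf D(z)$ is regular. With its right Perron vector normalized by $\langle t,r\rangle=1$, define the *recovered point*

$$
\hat x(z)=\sum_{j=1}^mt_jr_jx_j\in\mathcal S.
$$

**Theorem 4.** *Suppose Assumption 1 holds, and let $\theta^*=\min_{\mathcal S}F$.*

*(i) $\Psi$ is antisymmetric and convex–concave, $\Gamma$ is convex, and $\min_{\mathcal Z}\Gamma=0$.*

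*(ii) For every $z\in\mathcal Z$,*

$$
F(\hat x(z))-\theta^*\le\frac{1+2\kappa}{\underline d^{\,2}}\,\Gamma(z).
$$

*(iii) If $z$ minimizes $\Gamma$, then $\hat x(z)$ solves (1) and $\theta^*=\rho(\mathbf N(z))/\rho(\mathbf D(z))$.*

*Proof.* The entries of $\mathbf N$ are perspectives of convex functions, and those of $\mathbf D$ are perspectives of concave functions. All entries are nonnegative, so $\Psi(\cdot,z')$ and $\Gamma$ are convex. Antisymmetry follows from the cyclic property of the trace. It gives concavity in $z'$ and $\Gamma(z)\ge\Psi(z,z)=0$.

Let $X\subseteq\mathbb R^{1+2m}$ be the convex cone generated by the vectors $\zeta(x)=(1,N(x),D(x))$, $x\in\mathcal S$. It is closed because $\mathcal S$ is compact. Let $\tau,A,B$ be the three block projections, $C=\mathbb R^m_+$ and $e=(1,\dots,1)^\top$. Then (5) holds. For convex weights $a_l$ and points $w_l\in\mathcal S$, Jensen's inequality and $N_i\ge0$ give

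$$
F\Big(\sum_la_lw_l\Big)\le\Phi\Big(\sum_la_l\zeta(w_l)\Big), \tag{17}
$$

with equality for a single point. Thus (1) and (4) have the same optimal value.

Given $z$, let $Z$ have columns $t_j\zeta(x_j)$. Then $Z(C)\subseteq X$, $\tau(Ze)=1$, $AZ=\mathbf N(z)$ and $BZ=\mathbf D(z)$. Expanding the trace in (16) and maximizing over $z'$ gives

$$
\Gamma(z)=\max_{i\in[m]}\ \max_{x\in\mathcal S}\ \big[(AZB-BZA)\zeta(x)\big]_i .
$$

Hence (10) holds with $\varepsilon=\Gamma(z)$, and $Z\in\mathcal L$ if and only if $\Gamma(z)=0$.

Let $x^*$ solve (1) and let $y\in Y\cap\Delta$. The point $z=(x^*,\dots,x^*,y)$ corresponds to $Z=\zeta(x^*)y^\top$, so $\Gamma(z)=0$ by Theorem 1(i). This completes (i). By (17), $F(\hat x(z))\le\Phi(Zr)$ for every $z$. Now (ii) follows from Theorem 3, and (iii) follows from (ii) and Theorem 1. ∎

## 4 Proposed algorithm

### 4.1 A single-loop proximal scheme with a relaxation step

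Throughout this section, Assumptions 1 and 2 hold. We can write

$$
\Psi(z,z')=\sum_jt_j\big[a_j(z')g(x_j)+\psi_j(x_j;z')\big],
$$

where

$$
a_j(z')=\sum_i\mathbf D(z')_{ji},\qquad \psi_j(x;z')=\sum_i\big[\mathbf D(z')_{ji}\,h_i(x)-\mathbf N(z')_{ji}\,f_i(K_ix)\big].
$$

The function $\psi_j(\cdot;z')$ is convex, and its gradient is Lipschitz continuous with constant $L=\bar dL_h+\bar nL_D$. We linearize it at $x_j'$ and set

$$
\varphi_j(x;z')=a_j(z')g(x)+\psi_j(x'_j;z')+\langle\nabla\psi_j(x'_j;z'),x-x'_j\rangle .
$$

Choose $z^0\in\mathcal Z$, a step size $\delta>0$ and a relaxation parameter $\sigma$. Put $u_j^0=x_j^0$ and $s^0=t^0$. For $k\ge0$ and all $j\in[m]$, compute

$$
\left\{
\begin{aligned}
x_j^{k+1}&=\arg\min_{x\in\mathcal S}\Big\{\delta a_j(z^k)g(x)+\tfrac12\big\|x-u_j^k+\delta\nabla\psi_j(x_j^k;z^k)\big\|^2\Big\},\\
\eta_j^k&=\delta\varphi_j(x_j^{k+1};z^k)+\tfrac12\|x_j^{k+1}-u_j^k\|^2,\\
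t^{k+1}&=\operatorname{Proj}_\Delta(s^k-\eta^k),\\
u_j^{k+1}&=(1-\sigma)u_j^k+\sigma x_j^{k+1},\\
s_j^{k+1}&=(1-\sigma)s_j^k+\sigma t_j^{k+1}-\tfrac{\sigma(1-\sigma)}2\|x_j^{k+1}-u_j^k\|^2.
\end{aligned}\right. \tag{18}
$$

An iteration uses $m$ proximal steps for $g$ over $\mathcal S$ and one projection onto $\Delta$. It evaluates the data and the gradients of the smooth terms at each of the $m$ copies. A Perron vector is computed only when an output is required.

**Remark 2.** For $m=1$, the weight equals one. The $x$- and $u$-updates are then those of FPSA [15], with step size $\delta f_1(K_1x^k)$ and level $\theta_k=F(x^k)$. The level used in [15] contains an additional proximal term.

### 4.2 Global convergence

Let $\ell_N$ and $\ell_D$ be Lipschitz constants on $\mathcal S$ for all $N_i$ and all $D_i$, respectively. Define

$$
c_N=\sqrt{\ell_N^2+m\bar n^2},\qquad c_D=\sqrt{\ell_D^2+m\bar d^2},\qquad \Lambda=L+2c_Nc_D,
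$$

and

$$
V(z,z')=\tfrac12\sum_jt_j\|x_j-x_j'\|^2+\tfrac12\|t-t'\|^2,\qquad \widehat\Psi(z,z')=\sum_jt_j\varphi_j(x_j;z').
$$

Then $0\le V\le\Omega:=1+\frac12\operatorname{diam}(\mathcal S)^2$. Convexity and the descent lemma give

$$
\Psi(z,z')-LV(z,z')\le\widehat\Psi(z,z')\le\Psi(z,z'). \tag{19}
$$

We first bound the error made by using the previous iterate in the second argument.

**Lemma 3.** *For all $z^-,z,z^+\in\mathcal Z$,*

$$
\widehat\Psi(z^+,z^-)-\widehat\Psi(z,z^-)-\widehat\Psi(z^+,z)\le\Lambda\big(V(z^+,z)+V(z,z^-)\big).
$$

*Proof.* Let $|E|_*=\sum_j\max_i|E_{ij}|$, so that $|\operatorname{tr}(EE')|\le|E|_*|E'|_*$. We have

$$
|t_jN_i(x_j)-t'_jN_i(x'_j)|\le\ell_Nt_j\|x_j-x_j'\|+\bar n|t_j-t_j'|,
$$

and similarly for $D_i$. By the Cauchy–Schwarz inequality,

$$
|\mathbf N(z)-\mathbf N(z')|_*\le c_N\sqrt{2V(z,z')},\qquad |\mathbf D(z)-\mathbf D(z')|_*\le c_D\sqrt{2V(z,z')}. \tag{20}
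$$

Write $\mathbf N^\pm=\mathbf N(z^\pm)$ and $\mathbf N=\mathbf N(z)$, and likewise for $\mathbf D$. Then

$$
\Psi(z^+,z^-)-\Psi(z,z^-)-\Psi(z^+,z)=\operatorname{tr}\big[(\mathbf N^+-\mathbf N)(\mathbf D^--\mathbf D)-(\mathbf D^+-\mathbf D)(\mathbf N^--\mathbf N)\big].
$$

By (20), this is at most $2c_Nc_D\big(V(z^+,z)+V(z,z^-)\big)$. Now apply (19). ∎

Define functions on $\mathcal Z$ by

$$
U_0=V(\cdot,z^0),\qquad U_{k+1}=(1-\sigma)U_k+\sigma V(\cdot,z^{k+1}).
$$

Put $q_k=U_k(z^{k+1})$, $b_k=V(z^{k+1},z^k)$ and $\gamma=1/(1-\sigma)$. For $k\ge1$, the merit function is

$$
\mathcal E_k(z)=\frac{U_k(z)}\sigma-q_{k-1}+\frac{b_{k-1}}2 .
$$

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $0<\sigma<1/2$, $\delta>0$ and $\delta\Lambda\le1/2$. Then the iterates of (18) satisfy, for all $k\ge1$ and $z\in\mathcal Z$,*

$$
\delta\Psi(z^k,z)+(2-\gamma)q_k+(\gamma-1)b_k\le\mathcal E_k(z)-\mathcal E_{k+1}(z). \tag{21}
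$$

*Proof.* We use the identity

$$
(1-\sigma)\|x-u_j^k\|^2+\sigma\|x-x_j^{k+1}\|^2=\|x-u_j^{k+1}\|^2+\sigma(1-\sigma)\|x_j^{k+1}-u_j^k\|^2 .
$$

Together with the last line of (18), it shows by induction that

$$
U_k(z)=\tfrac12\sum_jt_j\|x_j-u_j^k\|^2+\tfrac12\|t\|^2-\langle s^k,t\rangle+\text{const}.
$$

Strong convexity of the $x_j$-subproblem gives

$$
\delta\varphi_j(x_j;z^k)+\tfrac12\|x_j-u_j^k\|^2\ge\eta_j^k+\tfrac12\|x_j-x_j^{k+1}\|^2 .
$$

Multiply by $t_j$ and sum over $j$. Since $t^{k+1}$ minimizes the strongly convex function $\frac12\|t\|^2-\langle s^k-\eta^k,t\rangle$ over $\Delta$, we obtain

$$
\delta\widehat\Psi(z^{k+1},z^k)+q_k+V(z,z^{k+1})\le\delta\widehat\Psi(z,z^k)+U_k(z). \tag{22}
$$

Apply (22) with index $k-1$ and $z=z^{k+1}$. Since $U_{k-1}(z^{k+1})=\gamma q_k-(\gamma-1)b_k$, this gives

$$
\delta\widehat\Psi(z^k,z^{k-1})+q_{k-1}+\gamma b_k\le\delta\widehat\Psi(z^{k+1},z^{k-1})+\gamma q_k. \tag{23}
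$$

Note that $V(z,z^{k+1})-U_k(z)=(U_{k+1}(z)-U_k(z))/\sigma$. Also, $\widehat\Psi(z,z^k)\le-\Psi(z^k,z)$ by (19) and antisymmetry. Adding (22) and (23) and applying Lemma 3 yields

$$
\delta\Psi(z^k,z)+\frac{U_{k+1}(z)-U_k(z)}\sigma+q_{k-1}-(\gamma-1)q_k+\gamma b_k\le\frac{b_k+b_{k-1}}2 .
$$

This is (21) after rearrangement. ∎

**Theorem 6.** *Under the hypotheses of Theorem 5, the following statements hold.*

*(i) Let $\bar z^T$ be the average of $z^1,\dots,z^T$ in the coordinates $(t_jx_j,t_j)$. Then*

$$
F(\hat x(\bar z^T))-\theta^*\le\frac{2(1+2\kappa)\Omega}{\sigma\delta\,\underline d^{\,2}\,T}.
$$

*(ii) The whole sequence $\{\hat x(z^k)\}$ converges to a global minimizer of (1).*

*Proof.* (i) The quantities $U_k(z)$, $q_k$ and $b_k$ lie in $[0,\Omega]$. Hence any two values of $\mathcal E_k(z)$ differ by at most $\Omega(1/\sigma+3/2)\le2\Omega/\sigma$. Since $1<\gamma<2$, summing (21) gives

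$$
\sum_{k=a}^{a+T-1}\Psi(z^k,z)\le\frac{2\Omega}{\sigma\delta}\qquad(a\ge1,\ T\ge1,\ z\in\mathcal Z). \tag{24}
$$

By convexity, $\Gamma(\bar z^T)\le2\Omega/(\sigma\delta T)$. Now apply Theorem 4(ii).

(ii) Let $\Gamma(z^*)=0$; such a point exists by Theorem 4(i). Then $\Psi(z^k,z^*)\ge0$ for all $k$. By (21), $q_k\to0$, $b_k\to0$, and $\mathcal E_k(z^*)$ converges. Hence $U_k(z^*)$ converges, and the recursion for $U_k$ shows that $V(z^*,z^k)$ converges.

Choose a subsequence $z^{k_l}\to z^\infty$ in the compact set $\mathcal Z$. Since $b_k\to0$, (20) shows that $\mathbf N(z^{k_l+w})\to\mathbf N(z^\infty)$ and $\mathbf D(z^{k_l+w})\to\mathbf D(z^\infty)$ for each fixed $w\ge0$. Taking $a=k_l$ in (24) and passing to the limit gives

$$
T\,\Psi(z^\infty,z)\le\frac{2\Omega}{\sigma\delta}\qquad(T\ge1,\ z\in\mathcal Z).
$$

Thus $\Gamma(z^\infty)=0$.

The sequence $V(z^\infty,z^k)$ therefore converges, and its limit along $\{k_l\}$ is zero. So $t^k\to t^\infty$, and $x_j^k\to x_j^\infty$ whenever $t_j^\infty>0$. Consequently $t_j^kx_j^k\to t_j^\infty x_j^\infty$ for all $j$, and $\mathbf D(z^k)\to\mathbf D(z^\infty)$.

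By (12), the normalized Perron vectors $r^k$ lie in $[1/\kappa,\kappa]^m$. Each of their cluster points is a positive normalized eigenvector of $\mathbf D(z^\infty)$, and Lemma 1 shows that there is only one such vector. Hence $\hat x(z^k)\to\hat x(z^\infty)$, which solves (1) by Theorem 4(iii). ∎

## 5 Applications

Example (a) is covered by Theorems 4 and 6. For the other examples, the reformulation takes the form of a standard conic program.

### 5.1 Generalized linear fractional programs

Let $C=\mathbb R^m_+$ and $X=\{\xi:P\xi\ge0\}$. Affine ratios over a polytope take this form after homogenization. Assumption 4 then says that the denominators are positive on the polytope. The numerators may have either sign.

**Corollary 1.** *Under Assumption 4, the linear system*

$$
PZ\ge0,\qquad BZA-AZB=HP,\qquad H\ge0,\qquad \operatorname{tr}(BZ)=1 \tag{25}
$$

*in $(Z,H)$ is solvable. For every solution, $Zr$ solves (4), where $r$ is the right Perron vector of $BZ$.*

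*Proof.* Apply Farkas' lemma to each row of $BZA-AZB$. It shows that the first three conditions hold for some $H$ if and only if $Z\in\mathcal L$. The claim follows from Theorem 1. ∎

For rational data, a rational solution of (25) can be computed in polynomial time. All irrationality of the optimum is confined to the final eigenvector problem.

**Remark 3.** By [2, Theorem 1], the value of a finite discounted zero-sum stochastic game at a given initial state is the unique $\theta$ for which an explicit matrix game $A-\theta B$ has value zero. Here $B$ is entrywise positive, and the rows and columns are indexed by pure stationary strategies. This value is therefore obtained from the single system (2) and the Perron vectors of $BZ$. The system has polynomial size when the number of states is fixed.

### 5.2 Generalized eigenvalue minimization

Let $A_\alpha,B_\alpha$ be symmetric matrices of order $n_1$, and let $R_\alpha$ be symmetric matrices of order $n_2$, for $\alpha\in[p]$. Put

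$$
A\xi=\sum_\alpha\xi_\alpha A_\alpha,\qquad B\xi=\sum_\alpha\xi_\alpha B_\alpha,\qquad R\xi=\sum_\alpha\xi_\alpha R_\alpha .
$$

Let $C$ be the positive semidefinite cone and $X=\{\xi:R\xi\succeq0\}$. After homogenization, (4) is problem (c). Assumption 4 holds if the original feasible set is nonempty and compact and $\mathcal B(x)$ is positive definite on it.

The unknowns below are symmetric matrices $Z_\alpha$ of order $n_1$ and a symmetric matrix $H$ of order $n_1n_2$, with $n_1\times n_1$ blocks $H_{ab}$.

**Corollary 2.** *Suppose Assumption 4 holds and $R\xi$ is positive definite for some $\xi$. Then the semidefinite system*

$$
\begin{gathered}
\sum_\alpha R_\alpha\otimes Z_\alpha\succeq0,\qquad H\succeq0,\qquad \sum_\alpha\langle B_\alpha,Z_\alpha\rangle=1,\\
\sum_\alpha\big(\langle Z_\alpha,A_\beta\rangle B_\alpha-\langle Z_\alpha,B_\beta\rangle A_\alpha\big)=\sum_{a,b}(R_\beta)_{ab}H_{ab}\qquad(\beta\in[p])
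\end{gathered} \tag{26}
$$

*is solvable. For any solution, define $Z(W)=(\langle Z_\alpha,W\rangle)_{\alpha\in[p]}$. Then $Z(r)$ solves (4), where $r$ is the positive definite Perron eigenmatrix of $BZ$.*

*Proof.* Take a solution of (26). Testing the first inequality with $w\otimes v$ gives $w^\top\big(RZ(vv^\top)\big)w\ge0$. Hence $Z(C)\subseteq X$. For $\xi\in X$, the second line gives

$$
v^\top\big[(BZA-AZB)\xi\big]v=\langle R\xi\otimes vv^\top,H\rangle\ge0 .
$$

Thus $Z$ is a nonzero element of $\mathcal L$, and Theorem 1 applies.

For solvability, choose $y\in Y$ with $\langle y,B\xi^*\rangle=1$, and put $Z_\alpha=\xi_\alpha^*y$. The normalization holds, and $\sum_\alpha R_\alpha\otimes Z_\alpha=R\xi^*\otimes y\succeq0$.

The functionals $\langle y,M\xi\rangle$ and $\langle y,B\xi\rangle$ are nonnegative on $X$. By strict feasibility and semidefinite duality, they equal $\langle W_1,R\xi\rangle$ and $\langle W_2,R\xi\rangle$ for some $W_1,W_2\succeq0$. By (7), the matrix

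$$
H=W_1\otimes B\xi^*+W_2\otimes(-M\xi^*)
$$

satisfies the remaining conditions. ∎

### 5.3 Discrete rational Chebyshev approximation

Given nodes $\nu_1,\dots,\nu_l$ and values $c_1,\dots,c_l$, we minimize $\max_i|a(\nu_i)/b(\nu_i)-c_i|$. Here $a$ and $b$ are polynomials with prescribed degree bounds, and $b(\nu_i)>0$ for all $i$.

Let $\xi$ collect the coefficients of $a$ and $b$. Put $X=\{\xi:b(\nu_i)\ge0\text{ for all }i\}$, $C=\mathbb R^{2l}_+$, and

$$
(A\xi)_{i,\pm}=\pm\big(a(\nu_i)-c_ib(\nu_i)\big),\qquad (B\xi)_{i,\pm}=b(\nu_i).
$$

The problem is then (4), but the denominators can vanish on $X\setminus\{0\}$.

**Corollary 3.** *If a best approximation exists, then one is obtained from two linear programs of polynomial size and one Perron vector. The same holds for every instance of (4) with $C=\mathbb R^m_+$ and $X=\{\xi:P\xi\ge0\}$ that satisfies Assumption 3.*

*Proof.* By Theorem 2, it suffices to find relative interior points of $\mathcal L$ and $\mathcal L_J$. Each is the projection of a polyhedral cone in $(Z,H)$. This cone is given by the first three conditions of (25), together with the vanishing of the columns outside $J$ in the second case.

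Require the $j$th inequality of this cone to have slack at least $\varsigma_j\in[0,1]$, and maximize $\sum_j\varsigma_j$. Since feasible points can be added and scaled, a maximizer makes every inequality strict that can be made strict. It therefore lies in the relative interior of the cone. Linear maps carry relative interiors onto relative interiors, which completes the proof. ∎

## 6 Conclusions

A generalized fractional program with nonnegative convex numerators and positive concave denominators on a compact convex set is solved by one explicit convex problem and one Perron vector. This extends the Charnes–Cooper transformation from one ratio to several. Under the positivity and feasibility conditions of Section 5, it replaces the usual sequence of linear or semidefinite programs by a single one. For structured data, the relaxation step of FPSA gives a single-loop method with constant step size whose recovered points converge to a global minimizer, with no KL assumption.

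The price is one copy of the variable per ratio. We do not know whether a smaller reformulation exists, and we have not evaluated the method numerically.
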